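# On Recovery of Teacher Parameters for Two-Layer ReLU Neural Networks: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regularization is expected to let a wide neural network find the narrow network that generated its data. The main theorem of Akiyama & Suzuki (2021, Theorem 3.5) asserts this for an orthogonal ReLU teacher of width $m$: for a small regularization parameter $\lambda$, the optimal network is unique, has exactly $m$ nodes, and has squared parameter error $O(m\lambda^2)$. We show that this theorem is false as stated. For two teacher nodes in the plane and every large sample size, the optimal network has extra nodes with probability at least $1/3$. We then give a short, self-contained proof of a corrected theorem with the same assumptions, a polynomial sample size, and the same error rate. It allows extra nodes of total mass $O(\lambda)$, and it yields the entire original conclusion whenever they are absent. The main tool is a dual certificate with nonnegative weights, built from a quartic polynomial.

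## 1 Introduction

Neural networks are often trained with many more nodes than the target function needs. The teacher-student setting makes it possible to ask whether training still finds the true parameters. For a student as wide as the teacher, Zhong et al. (2017) proved recovery from a special initialization, while Safran & Shamir (2018) exhibited spurious local minima.

Akiyama & Suzuki (2021), hereafter AS, treated wider students by regarding a network as a measure on the sphere. Their Theorem 3.5 describes the global minimum of the regularized empirical risk, and their recovery guarantee for gradient descent rests on it. Its proof studies the certificate of minimal norm. It uses a closed-form solution of a Gram system, a trigonometric inequality proved by induction on $m$, matrix Bernstein and chaining bounds, a separate local analysis, and an expansion of the population risk.

Our aim is a simpler proof. **We do not prove the theorem at its stated strength, because that statement is false.** Our contributions are the following.

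- We disprove the assertion that the optimal solution has exactly $m$ nodes, and we locate the error in its proof (Theorem 3.4 and Remark 3.5).
- We prove a corrected theorem (Theorem 3.6). One quartic polynomial, Hoeffding's inequality and one linear correction replace the analysis of the minimal norm certificate. No lemma of AS is used.
- Our bounds also cover approximate minimizers. It follows that the best iterate of the gradient method of AS identifies the teacher (Corollary 4.1).

### 1.1 Other Related Works

**Dual certificates.** Duval & Peyré (2015) introduced the pre-certificate and showed that its feasibility is necessary for stable support recovery. Our counterexample applies their principle. The passage from an arbitrary certificate to error bounds follows Burger & Osher (2004), Candès & Fernandez-Granda (2013) and Azaïs et al. (2015). Starting from an approximate certificate is also a familiar device (Gross, 2011).

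**Sparsity of ReLU networks.** A minimizer has at most one atom in each activation region (de Dios & Bruna, 2020; Del Grande et al., 2026). Del Grande et al. also prove stability of the number of atoms, with error $O(\lambda)$, under hypotheses on the certificate. Wang et al. (2022) give a deterministic sufficient condition for recovering several planted nodes. These conditional results do not settle the theorem of AS, and we know of no other proof or correction of it.

**Local analysis around the teacher.** Merging nearby student nodes, and splitting the residual into a linear part and a remainder, are ideas of Zhou et al. (2021). Zhou & Ge (2024) combine them with a dual certificate for the population risk. Their argument is the closest to ours. Our additions are the explicit positive weight and its transfer to an exact certificate on a finite sample.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$ and $\sigma(t)=\max\{t,0\}$. The $j$-th coordinate of $x\in\mathbb R^d$ is $x^{(j)}$, and $e_1,\dots,e_d$ is the standard basis. The geodesic distance on $\mathbb S^{d-1}$ is $\mathrm{dist}$. The symbol $\mathbb E_n$ denotes the average over the sample, and $\|u\|_n^2=\mathbb E_n[u^2]$. For a function on the sphere, $\mathbb E$ denotes its uniform average. The letter $C$ stands for sufficiently large absolute constants.

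## 2 Problem Settings

**Teacher-Student Model.** We observe $(x_i,f^\circ(x_i))$ for $i\in[n]$. The teacher and the student are
$$
f^\circ(x)=\sum_{j=1}^m r_j^\circ\,\sigma(\langle\theta_j^\circ,x\rangle),\qquad
f(x;\Theta)=\sum_{l=1}^M a_l\,\sigma(\langle w_l,x\rangle),
$$
where $\theta_j^\circ\in\mathbb S^{d-1}$, $\Theta=(a_l,w_l)_{l=1}^M$ and $M\ge m$.

**Regularized Empirical Risk.** For $\lambda>0$, the training objective is
$$
F(\Theta)=\tfrac12\|f(\cdot;\Theta)-f^\circ\|_n^2+\lambda\sum_{l=1}^M|a_l|\,\|w_l\|.
$$

## 3 Global Minima for an Orthogonal Teacher

We work throughout under the two assumptions of AS.

**Assumption 3.1.** The inputs $x_i$ are independent and uniform on $\mathbb S^{d-1}$.

**Assumption 3.2.** All $r_j^\circ$ are positive, and $\theta_1^\circ,\dots,\theta_m^\circ$ are orthogonal.

Thus $m\le d$, and after a rotation we may take $\theta_j^\circ=e_j$.

### 3.1 Measure Representation and the Original Statement

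For a finite signed measure $\nu$ on $\mathbb S^{d-1}$, let
$$
f(x;\nu)=\int\sigma(\langle\theta,x\rangle)\,d\nu(\theta),\qquad
J(\nu)=\tfrac12\|f(\cdot;\nu)-f^\circ\|_n^2+\lambda\|\nu\|_{\rm TV}.
$$
The teacher corresponds to $\nu^\circ=\sum_jr_j^\circ\delta_{e_j}$. A student corresponds to $\nu_\Theta=\sum_la_l\|w_l\|\delta_{w_l/\|w_l\|}$, and $J(\nu_\Theta)\le F(\Theta)$. Minimizers of $J$ exist by weak-$*$ compactness.

**Claim 3.3** (Theorem 3.5 of AS). *If $n>\mathrm{poly}(m,d,\log1/\delta)$, then the following holds with probability at least $1-\delta$. For sufficiently small $\lambda$, the minimizer of $J$ is unique, equals $\sum_{j=1}^mr_j^*\delta_{\theta_j^*}$, and satisfies*
$$
\sum_{j=1}^m|r_j^*-r_j^\circ|^2=O(m\lambda^2),\qquad
\sum_{j=1}^m\mathrm{dist}^2(\theta_j^*,\theta_j^\circ)=O(m\lambda^2).\tag{1}
$$

AS leave the constants in (1) unspecified. In their argument these depend at least on $d$ and the $r_j^\circ$. Both there and here, the threshold for $\lambda$ may depend on the sample.

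### 3.2 Main Result 1: Failure of the Exact Node Count

**Theorem 3.4.** *Let $d=m=2$. For every sufficiently large $n$, the following holds with probability at least $0.37$. There is no sequence $\lambda\to0$ along which $J$ has minimizers $r_1\delta_{\theta_1}+r_2\delta_{\theta_2}$ with $(r_j,\theta_j)\to(r_j^\circ,e_j)$ for $j=1,2$.*

The proof is in Appendix B. Taking $\delta=1/4$ shows that Claim 3.3 fails for every choice of the polynomial. The cause is that, with constant probability, some input lies within $1/(2n)$ of the activation boundary of a teacher node. Splitting that node in two then improves the fit by more than it costs in regularization.

**Remark 3.5.** The error in AS is in the proof of their Lemma A.14 ("Local evaluation"). There, $\langle\theta,\theta_j^\circ\rangle=1-T$ is taken to imply $\|\theta-\theta_j^\circ\|\le T$. This distance is in fact $\sqrt{2T}$.

### 3.3 Main Result 2: Recovery of the Teacher Parameters

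Let $\Delta(\theta)=\min_{j\in[m]}\|\theta-e_j\|$. Partition the sphere into sets $V_1,\dots,V_m$ according to the smallest index attaining this minimum. The *merged nodes* of $\nu$ are
$$
W(\nu)=\Big(\int_{V_j}\theta\,d\nu(\theta)\Big)_{j\in[m]}\in\mathbb R^{md},
\qquad W^\circ=W(\nu^\circ)=(r_j^\circ e_j)_{j\in[m]}.
$$
Let $\rho=\frac12\min_{i\in[n],\,j\in[m]}|x_i^{(j)}|$, which is almost surely positive.

**Theorem 3.6.** *Let $0<\delta<1$, $n\ge Cd^{35}\log(2/\delta)$ and $L=Cd^{9/2}$. With probability at least $1-\delta$, the following statements hold.*

*(i) For every $\lambda>0$, every $\nu$ with $J(\nu)\le J(\nu^\circ)+\lambda^2$ satisfies*
$$
\|W(\nu)-W^\circ\|^2\le L^2m\lambda^2,\qquad\int\Delta^2\,d|\nu|\le L\lambda.\tag{2}
$$

*(ii) For sufficiently small $\lambda$, every minimizer of $J$ has the form*
$$
\nu^*=\sum_{j=1}^mr_j^*\delta_{\theta_j^*}+\xi,\qquad r_j^*>0,\qquad\|\xi\|_{\rm TV}\le L\lambda/\rho^2,
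$$
*and (1) holds with constants depending on $d$, $\min_jr_j^\circ$ and $\rho$.*

*(iii) For sufficiently small $\lambda$, $J$ has a unique minimizer $\hat\nu$ among measures supported on at most $m$ points. It has exactly $m$ atoms and satisfies (1) with constants depending only on $d$ and $\min_jr_j^\circ$. If $\hat\nu$ minimizes $J$ over all measures, then it is the only global minimizer.*

The proof is in Appendix A. We have not tried to reduce the exponent $35$.

Part (iii) gives every conclusion of Claim 3.3 as soon as some minimizer has the claimed number of nodes. The term $\xi$ in (ii) cannot be removed: for $d=m=2$ and large $n$, Theorems 3.4 and 3.6 show that, with probability at least $1/3$, every minimizer has at least three support points for all small $\lambda$. We do not decide whether the minimizer is unique when extra nodes occur.

Part (i) needs no restriction on $\lambda$, and its constants do not depend on the sample. It applies to every minimizer of $F$, for every width $M\ge m$. It also shows that the teacher is the unique interpolant of least norm, since an interpolant with $\|\nu\|_{\rm TV}\le\|\nu^\circ\|_{\rm TV}$ satisfies (2) for all $\lambda>0$.

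**Proof Strategy: A Nonnegative Certificate.** We look for weights $p(x_i)\ge0$ such that
$$
\eta_p(\theta):=\mathbb E_n[p\,\sigma(\langle\theta,\cdot\rangle)]
$$
equals $1$ at each teacher direction and is at most $1-\gamma\Delta(\theta)^2$ on the sphere, for some $\gamma>0$. In the population, a constant weight gives the constant function $1$, and a small quartic perturbation produces the required decay. On the sample, we give weight zero to the inputs near an activation boundary, which are the ones responsible for Theorem 3.4. This makes $\eta_p$ linear near each $e_j$. Since the nonlinear part of $\eta_p$ is a sum of nonnegative terms, deleting inputs can only decrease it.

## 4 Recovery by Gradient Method

The algorithm of AS uses an even width $M$. It starts from independent uniform $w_l\in\mathbb S^{d-1}$, with $a_l=2/M$ for half of the nodes and $a_l=-2/M$ for the others. With the convention $\sigma'(0)=1$, it iterates
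$$
(a_l,w_l)\leftarrow(a_l,w_l)-\alpha\,\frac{|a_l|\,\|w_l\|}{a_l^2+\|w_l\|^2}\,\nabla_{(a_l,w_l)}F(\Theta).
$$
AS deduce recovery of the teacher from Claim 3.3. The following version needs only Theorem 3.6(i).

**Corollary 4.1.** *Fix a sample for which Theorem 3.6(i) holds, and let $\lambda,\delta'>0$. There are $\alpha_0,M_0,T>0$, depending only on $d,\nu^\circ,\lambda,\delta'$, with the following property. If $0<\alpha\le\alpha_0$, $M\ge M_0$ and $k\ge T/\alpha$, then with probability at least $1-\delta'$ over the initialization, the iterate with the smallest objective among $\Theta_0,\dots,\Theta_k$ satisfies (2).*

The proof is in Appendix C. We make no claim about the last iterate, or about the linear convergence stated in Theorem 4.8 of AS.

## 5 Conclusion

Inputs near an activation boundary can split a teacher node, so the regularized optimum need not have the width of the teacher. The teacher parameters are nevertheless recovered at the rate claimed by AS, and a certificate that ignores those inputs gives a short proof.

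## A Proof of Theorem 3.6

### A.1 Preliminaries

Let $\Phi_j(x)=x\,\mathbf 1\{x^{(j)}>0\}$. Define $\Phi=(\Phi_1,\dots,\Phi_m)$ and $U=(e_1,\dots,e_m)$, both in $\mathbb R^{md}$. On the sphere, $\|\Phi\|\le\sqrt m$. We split a node into a linear part and a remainder:
$$
\sigma(\langle w,x\rangle)=\langle w,\Phi_j(x)\rangle+R_j(w,x),\qquad
R_j(w,x)=\begin{cases}\sigma(-\langle w,x\rangle)&\text{if }x^{(j)}>0,\\ \sigma(\langle w,x\rangle)&\text{otherwise.}\end{cases}\tag{3}
$$
For $x\in\mathbb S^{d-1}$, the remainder is nonnegative and $1$-Lipschitz in $w$, and it vanishes when $\|w-e_j\|\le|x^{(j)}|$. In particular, it vanishes on the whole sample when $w$ lies in the cap
$$
B_j=\{\theta\in\mathbb S^{d-1}:\|\theta-e_j\|<\rho\}.
$$
Since $\rho\le1/2$, we have $B_j\subset V_j$. For $\theta\in V_j$ we write $R_\theta=R_j(\theta,\cdot)$, and we note that $\theta^{(j)}=1-\Delta(\theta)^2/2$.

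The next two lemmas are known, and we include their proofs. The first is due to Safran et al. (2021). For the second, see Del Grande et al. (2026).

**Lemma A.1.** $K:=\mathbb E[\Phi\Phi^{\mathsf T}]\succeq I/(12d)$.

*Proof.* Let $v=(v_1,\dots,v_m)$, and set $v_j=0$ for $m<j\le d$. Let $g$ be a standard Gaussian vector, with coordinates $g_j$ and signs $\epsilon_j$. The even part of $2\langle v,\Phi(g)\rangle$ is
$$
\sum_j\epsilon_j\langle v_j,g\rangle=\sum_jv_j^{(j)}|g_j|+\sum_{j<k}\epsilon_j\epsilon_k\big(v_j^{(k)}|g_k|+v_k^{(j)}|g_j|\big).
$$
The variables $1$ and $\epsilon_j\epsilon_k$ $(j<k)$ are orthonormal and independent of the moduli $|g_j|$. The moduli are independent with variance $1-2/\pi>1/3$. Hence the even part has second moment at least $\|v\|^2/3$. It is orthogonal to the odd part, so $4d\,\langle v,Kv\rangle=4\,\mathbb E\langle v,\Phi(g)\rangle^2\ge\|v\|^2/3$. ∎

**Lemma A.2.** *Let $\nu$ minimize $J$, and put $p_\lambda=(f^\circ-f(\cdot;\nu))/\lambda$. The values $p_\lambda(x_i)$ are the same for all minimizers, and $|\eta_{p_\lambda}|\le1$ on the sphere. Each $B_j$ contains at most one support point of $\nu$. A positive atom in $B_j$ is located at $\mathbb E_n[p_\lambda\Phi_j]$.*

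*Proof.* The first assertion follows from strict convexity of the squared loss. Write $\eta=\eta_{p_\lambda}$. Comparing $\nu$ with $\nu+t\delta_\theta$ and with $(1+t)\nu$, for small $t$ of both signs, gives $|\eta|\le1$ and $\int\eta\,d\nu=\|\nu\|_{\rm TV}$. So $|\eta|=1$ on the support, and $\eta=1$ at positive atoms.

On $B_j$ we have $\eta=\langle\cdot,v\rangle$ with $v=\mathbb E_n[p_\lambda\Phi_j]$. A support point $\theta\in B_j$ is a local extremum of this function on the sphere, so $v=\eta(\theta)\theta=\pm\theta$. Finally, $B_j$ contains no antipodal pair. ∎

### A.2 Construction of the Certificate

Set $\gamma=1/(900d^3)$. We first construct the weight in the population. The moment identities below are special cases of the Funk–Hecke formula (see Bach, 2017).

**Lemma A.3** (Population weight). *There is a polynomial $q$ with $\sqrt d\le q\le4\sqrt d$ on the sphere such that*
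$$
\mathbb E[q\Phi]=U,\qquad \mathbb E[qR_\theta]\le(\tfrac12-3\gamma)\Delta(\theta)^2\quad\text{for all }\theta\in\mathbb S^{d-1}.
$$

*Proof.* Put $s_k(\theta)=\sum_{j\le m}(\theta^{(j)})^k$ and
$$
P=1-s_4+(1-s_1)^2.
$$
Then $P(e_j)=0$ for $j\in[m]$. We claim that $P\ge\Delta^2/(8m)$ on the sphere. Choose $j\in[m]$ maximizing $|\theta^{(j)}|$, and let $\ell=\min_\pm\|\theta\pm e_j\|$. Then $1-s_4\ge1-|\theta^{(j)}|=\ell^2/2$. Since $\Delta\le2$, this proves the claim if $\theta^{(j)}\ge0$ or $\ell\ge1/\sqrt m$. In the remaining case $s_1\le-1+\sqrt m\,\ell\le0$, so $P\ge1$.

Next we express $P$ as an average of ReLU nodes. For a standard Gaussian vector $g$,
$$
\mu:=\mathbb E\,\sigma(x^{(1)})=\frac1{\sqrt{2\pi}\,\mathbb E\|g\|}\ge\frac1{\sqrt{2\pi d}},
\qquad\text{and}\qquad \mu=\tfrac12\mathbb E|x^{(1)}|\le\frac1{2\sqrt d}.
$$
Define $\mathcal Th(\theta)=\mu^{-1}\mathbb E[h\,\sigma(\langle\theta,\cdot\rangle)]$. For a unit vector $v$, put $z=\langle v,x\rangle$ and $t=\langle v,\theta\rangle$. Then
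$$
\mathcal T1=1,\qquad\mathcal Tz=\frac t{2d\mu},\qquad\mathcal Tz^2=\frac{1+t^2}{d+1},\qquad\mathcal Tz^4=\frac{3+6t^2-t^4}{(d+1)(d+3)}.
$$
To verify these, replace $x$ by $g$ and write $\langle v,g\rangle=tZ+\sqrt{1-t^2}\,Z'$, where $Z=\langle\theta,g\rangle$ and $Z'$ are independent standard normals. Use $\mathbb E\sigma(Z)^3=2\mathbb E\sigma(Z)$ and $\mathbb E\sigma(Z)^5=8\mathbb E\sigma(Z)$, and return to the sphere with $\mathbb E\|g\|^{k+2}=(d+k)\mathbb E\|g\|^k$.

Taking $v=e_j$ and $v=m^{-1/2}\sum_{j\le m}e_j$, we obtain $P=\mathcal Th$ with
$$
h=2+2m-4d\mu\,s_1+(d+1)\big(s_1^2-6s_2+(d+3)s_4\big).
$$
On the sphere, $s_1^2\le d$ and $s_2,s_4\in[0,1]$, so $|h|\le4d^2+2d^2+12d^2=18d^2$. Hence
$$
q=\frac1\mu\Big(1-\frac h{36d^2}\Big)
$$
lies between $\sqrt d$ and $4\sqrt d$, and
$$
\mathbb E[q\,\sigma(\langle\theta,\cdot\rangle)]=1-\frac{P(\theta)}{36d^2}\le1-3\gamma\Delta(\theta)^2.\tag{4}
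$$
Since $qR_j\ge0$, (3) and (4) give $\langle\theta,\mathbb E[q\Phi_j]\rangle\le1$ for all unit $\theta$, with equality at $\theta=e_j$. This forces $\mathbb E[q\Phi_j]=e_j$. For $\theta\in V_j$, subtracting $\theta^{(j)}=1-\Delta(\theta)^2/2$ from (4) gives the bound on $\mathbb E[qR_\theta]$. ∎

**Lemma A.4** (Empirical weight). *If $n\ge Cd^{35}\log(2/\delta)$, then with probability at least $1-\delta$ there are weights $0\le p\le5\sqrt d$ such that*
$$
\mathbb E_n[p\Phi]=U,\qquad\mathbb E_n[p\Phi\Phi^{\mathsf T}]\succeq\frac I{25\sqrt d},\qquad
\mathbb E_n[pR_\theta]\le(\tfrac12-\gamma)\Delta(\theta)^2\quad\text{for all }\theta\in\mathbb S^{d-1}.
$$

*Proof.* Set
$$
\tau=\frac\gamma{120d^{7/2}},\qquad\varepsilon=\gamma\tau^2,\qquad\chi(x)=\mathbf 1\Big\{\min_{j\le m}|x^{(j)}|>\tau\Big\}.
$$
Consider the entries of $\chi q\Phi$ and $\chi q\Phi\Phi^{\mathsf T}$, together with the functions $qR_j(\theta,\cdot)$ for $j\in[m]$ and $\theta\in\mathbb S^{d-1}$. We claim that, with probability at least $1-\delta$, all their sample means are within $\varepsilon$ of their expectations.

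These functions are bounded by $4\sqrt d$, and the last family is $4\sqrt d$-Lipschitz in $\theta$. For that family it suffices to have accuracy $\varepsilon/2$ on an $\varepsilon/(16\sqrt d)$-net, which needs at most $(48\sqrt d/\varepsilon)^d$ points. By Hoeffding's inequality and a union bound, the claim holds once
$$
n\ge Cd\,\varepsilon^{-2}\big(d\log(d/\varepsilon)+\log(1/\delta)\big).
$$
Our hypothesis implies this, because $\varepsilon$ is a constant multiple of $d^{-16}$.

We work on this event. The standard bound $\Pr(|x^{(j)}|\le\tau)\le\sqrt d\,\tau$ gives $\Pr(\chi=0)\le d^{3/2}\tau$. Put
$$
b=U-\mathbb E_n[\chi q\Phi],\qquad A=\mathbb E_n[\chi q\Phi\Phi^{\mathsf T}].
$$
We have $\|q\Phi\|\le4d$ and $\|q\Phi\Phi^{\mathsf T}\|_{\rm op}\le4d^{3/2}$, and the sampling errors in $b$ and $A$ have norm at most $d^2\varepsilon\le\tau$. Lemmas A.1 and A.3 therefore give
$$
\|b\|\le5d^{5/2}\tau,\qquad A\succeq\Big(\frac1{12\sqrt d}-5d^3\tau\Big)I\succeq\frac I{24\sqrt d}.
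$$
Define
$$
p=\chi q\,\big(1+\langle\Phi,A^{-1}b\rangle\big).
$$
Then $\mathbb E_n[p\Phi]=U$. Moreover $|\langle\Phi,A^{-1}b\rangle|\le120d^{7/2}\tau=\gamma$, so
$$
(1-\gamma)\chi q\le p\le(1+\gamma)\chi q.
$$
This gives the bounds on $p$ and on $\mathbb E_n[p\Phi\Phi^{\mathsf T}]$.

If $\Delta(\theta)\le\tau$, then $\chi R_\theta=0$, so $\mathbb E_n[pR_\theta]=0$. Otherwise $\varepsilon\le\gamma\Delta(\theta)^2$, and $R_\theta\ge0$ yields
$$
\mathbb E_n[pR_\theta]\le(1+\gamma)\,\mathbb E_n[qR_\theta]\le(1+\gamma)(\tfrac12-2\gamma)\Delta(\theta)^2\le(\tfrac12-\gamma)\Delta(\theta)^2.\qquad∎
$$

### A.3 From the Certificate to the Theorem

Fix $p$ as in Lemma A.4. By (3), $\eta_p(\theta)=1-\Delta(\theta)^2/2+\mathbb E_n[pR_\theta]$. Hence $0\le\eta_p\le1-\gamma\Delta^2$, and $\eta_p(e_j)=1$ for $j\in[m]$. In particular, every signed measure $\nu$ satisfies
$$
\gamma\int\Delta^2\,d|\nu|\le\|\nu\|_{\rm TV}-\int\eta_p\,d\nu.\tag{5}
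$$

**Proof of (i).** Let $u=f(\cdot;\nu)-f^\circ$ and $S=\int\Delta^2\,d|\nu|$. We have $\int\eta_p\,d\nu=\|\nu^\circ\|_{\rm TV}+\mathbb E_n[pu]$. The hypothesis on $J(\nu)$ and (5) thus give
$$
\tfrac12\|u\|_n^2+\lambda\gamma S\le\lambda^2-\lambda\,\mathbb E_n[pu]\le\lambda^2+25d\lambda^2+\tfrac14\|u\|_n^2.
$$
Therefore $\|u\|_n\le11\sqrt d\,\lambda$ and $S\le26d\lambda/\gamma$. Integrating (3) over the sets $V_j$ gives
$$
u=\langle\Phi,W(\nu)-W^\circ\rangle+\int R_\theta\,d\nu(\theta).
$$
Multiply by $p\Phi$ and average over the sample. By Lemma A.4,
$$
\frac{\|W(\nu)-W^\circ\|}{25\sqrt d}\le\sqrt m\,\Big(5\sqrt d\,\|u\|_n+\frac S2\Big)\le Cd^4\sqrt m\,\lambda.
$$
This proves (2).

**Proof of (ii).** Let $\nu$ be any measure with $J(\nu)\le J(\nu^\circ)$. Let $\xi$ be its restriction to $\{\Delta\ge\rho\}$, and put $\omega_j=\int_{B_j}\theta\,d\nu$. By (2),
$$
\|\xi\|_{\rm TV}\le L\lambda/\rho^2,\qquad\|(\omega_j)_j-W^\circ\|\le L(\sqrt m+\rho^{-2})\lambda.\tag{6}
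$$
In particular, $\langle\omega_j,e_j\rangle>0$ for all $j$ once $\lambda$ is small.

If $\nu$ is a minimizer, Lemma A.2 now shows that its restriction to $B_j$ is a single atom $r_j^*\delta_{\theta_j^*}$, with $r_j^*>0$ and $r_j^*\theta_j^*=\omega_j$. Then (1) follows from (6) and the elementary bounds
$$
|r-r_j^\circ|\le\|r\theta-r_j^\circ e_j\|,\qquad
\mathrm{dist}(\theta,e_j)\le\frac\pi2\|\theta-e_j\|\le\frac\pi{r_j^\circ}\|r\theta-r_j^\circ e_j\|,\tag{7}
$$
which hold for $r\ge0$ and unit $\theta$.

**Proof of (iii).** Since $p\le5\sqrt d$, Lemma A.4 gives $K_n:=\mathbb E_n[\Phi\Phi^{\mathsf T}]\succeq I/(125d)$. For $W=(w_1,\dots,w_m)$, consider the strongly convex function
$$
Q(W)=\tfrac12\langle W-W^\circ,K_n(W-W^\circ)\rangle+\lambda\sum_j\|w_j\|.
$$
Its minimizer $\hat W$ satisfies $\|K_n(\hat W-W^\circ)\|\le\sqrt m\,\lambda$, so $\|\hat W-W^\circ\|\le125d\sqrt m\,\lambda$. For small $\lambda$ we can therefore write $\hat w_j=\hat r_j\hat\theta_j$ with $\hat r_j>0$ and $\hat\theta_j\in B_j$. By (7), the measure $\hat\nu=\sum_j\hat r_j\delta_{\hat\theta_j}$ satisfies (1).

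By (6), any measure on at most $m$ points with $J(\nu)\le J(\nu^\circ)$ consists of one positive atom in each $B_j$. A measure of this form is determined by $W(\nu)$ and has $J(\nu)=Q(W(\nu))$. Hence $\hat\nu$ is the unique minimizer among measures on at most $m$ points.

Suppose finally that $\hat\nu$ is a global minimizer, and let $\nu^*$ be any other. By (ii) and Lemma A.2,
$$
\nu^*=\sum_j(\hat r_j+c_j)\delta_{\hat\theta_j}+\xi,\qquad\hat r_j+c_j>0,
$$
with $\xi$ supported on $\{\Delta\ge\rho\}$. The two minimizers have the same fitted values, and hence the same norm. Consequently
$$
\|\xi\|_{\rm TV}=-\sum_jc_j,\qquad
\int\eta_p\,d\xi=-\sum_jc_j\eta_p(\hat\theta_j),\qquad
\frac{\sum_jc_j^2}{125d}\le\|f(\cdot;\xi)\|_n^2\le\|\xi\|_{\rm TV}^2.
$$
Also $1-\eta_p(\hat\theta_j)=\frac12\|\hat\theta_j-e_j\|^2=O(\lambda^2)$. Applying (5) to $\xi$ gives
$$
\gamma\rho^2\|\xi\|_{\rm TV}\le-\sum_jc_j\big(1-\eta_p(\hat\theta_j)\big)\le O(\lambda^2)\,\|\xi\|_{\rm TV}.
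$$
For small $\lambda$ this forces $\xi=0$, and then all $c_j=0$. ∎

## B Proof of Theorem 3.4

We use only Section A.1. Let $d=m=2$ and $K_n=\mathbb E_n[\Phi\Phi^{\mathsf T}]$. By the law of large numbers and Lemma A.1, $K_n$ is invertible with probability tending to $1$, and $K_n^{-1}\to K^{-1}$ in probability. Define the pre-certificate weights
$$
p^\dagger=\langle\Phi,K_n^{-1}U\rangle,\qquad\text{so that}\qquad\mathbb E_n[p^\dagger\Phi]=U.
$$

**Step 1: a necessary condition.** Suppose that a sequence of minimizers as in the theorem exists. Eventually $r_j>0$ and $\theta_j\in B_j$. On the sample we then have $p_\lambda=\langle\Phi,v\rangle$ with $v=(r_j^\circ e_j-r_j\theta_j)_j/\lambda$. Lemma A.2 gives $K_nv=(\theta_1,\theta_2)$, which tends to $U$. So $p_\lambda\to p^\dagger$ on the sample. Passing to the limit in $|\eta_{p_\lambda}|\le1$ and using homogeneity, we get
$$
\eta_{p^\dagger}(w)\le\|w\|\quad\text{for all }w\in\mathbb R^2.\tag{8}
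$$

**Step 2: the size of the weights.** Integration over the circle gives the blocks of $K$:
$$
K_{11}=K_{22}=\frac I4,\qquad K_{12}=K_{21}=\frac I8+\frac1{4\pi}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Let $\beta=2+2/\pi\in(2,3)$ and $\kappa=8/(\beta^2-1)>1$. Direct multiplication shows that $K^{-1}U=\kappa\,(\beta,-1,-1,\beta)$. Therefore
$$
\langle\Phi(x),K^{-1}U\rangle=\kappa\cdot\begin{cases}
(\beta-1)(|x^{(1)}|+|x^{(2)}|)&\text{if }x^{(1)},x^{(2)}>0,\\
\beta|x^{(1)}|+|x^{(2)}|&\text{if }x^{(1)}>0\ge x^{(2)},\\
|x^{(1)}|+\beta|x^{(2)}|&\text{if }x^{(2)}>0\ge x^{(1)}.
\end{cases}
$$
This is at least $\kappa>1$ on the arc $\Gamma=\{x\in\mathbb S^1:\max_jx^{(j)}>0\}$, while $\Phi=0$ off $\Gamma$. Hence, with probability tending to $1$,
$$
p^\dagger\ge1\text{ on }\Gamma,\qquad p^\dagger=0\text{ off }\Gamma.\tag{9}
$$

**Step 3: one input violates the condition.** The points of $\Gamma$ with $\min_j|x^{(j)}|<1/(2n)$ form a set of length $6\arcsin(1/(2n))\ge3/n$. Some input falls in this set with probability at least
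$$
1-\Big(1-\frac3{2\pi n}\Big)^n\ge1-e^{-3/(2\pi)}>0.379.
$$
For large $n$, this event and (9) hold together with probability at least $0.37$.

In that case take $x_i\in\Gamma$ and $j$ with $|x_i^{(j)}|<1/(2n)$. Let $z=-x_i$ if $x_i^{(j)}>0$ and $z=x_i$ otherwise, so that $R_j(w,x_i)=\sigma(\langle w,z\rangle)$. For $w=e_j+z/n$,
$$
\|w\|^2=1-\frac{2|x_i^{(j)}|}n+\frac1{n^2}>1.
$$
By (3) and (9), keeping only the $i$-th remainder term,
$$
\eta_{p^\dagger}(w)=\langle w,e_j\rangle+\mathbb E_n[p^\dagger R_j(w,\cdot)]\ge\langle w,e_j\rangle+\frac{\langle w,z\rangle}n=\|w\|^2>\|w\|.
$$
This contradicts (8). ∎

## C Proof of Corollary 4.1

We use the relative entropy argument of Chizat (2022). As in AS, the directions barely move when $M$ is large. By Theorem 3.6(i), it suffices to find $k\le T/\alpha$ with $F(\Theta_k)\le J(\nu^\circ)+\lambda^2$.

**The update.** Put $r_l=|a_l|\|w_l\|$, $\theta_l=w_l/\|w_l\|$ and $b_l=a_l^2/(a_l^2+\|w_l\|^2)$. Let
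$$
H_l=\mathrm{sgn}(a_l)\,\mathbb E_n\big[(f(x;\Theta)-f^\circ(x))\,x\,\mathbf 1\{\langle\theta_l,x\rangle\ge0\}\big]+\lambda\theta_l,\qquad G_l=\langle H_l,\theta_l\rangle.
$$
One step of the algorithm is
$$
a_l\leftarrow a_l\big(1-\alpha(1-b_l)G_l\big),\qquad w_l\leftarrow\|w_l\|\,(\theta_l-\alpha b_lH_l).
$$
If $\|H_l\|\le D$ and $\alpha D\le1/2$, then this step:

- preserves the sign of $a_l$ and multiplies $r_l$ by $1-\alpha G_l+O(\alpha^2D^2)$;
- multiplies $|a_l|/\|w_l\|$ by at most $e^{3\alpha D}$;
- moves $\theta_l$ by at most $2\alpha D\,a_l^2/\|w_l\|^2$.

**The potential.** Let $\epsilon=\min\{1/2,\ \lambda/(2\|\nu^\circ\|_{\rm TV})\}$. Let $I_j$ be the set of nodes that start with $a_l>0$ and $\|w_l-e_j\|\le\epsilon$. These sets are disjoint. Let $c$ be half the uniform measure of such a cap. For large $M_0$, the law of large numbers gives $2|I_j|/M\ge c$ for all $j$, with probability at least $1-\delta'$.

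Set $\tilde r_l=r_j^\circ/|I_j|$ for $l\in I_j$, and $\tilde r_l=0$ for all other nodes. With $0\log0=0$, define
$$
\Psi=\sum_l\Big(r_l+\tilde r_l\log\frac{\tilde r_l}{r_l}\Big).
$$
Since $\log t\le t/2$, we have $\Psi\ge\frac12\sum_lr_l\ge0$. Initially $\Psi\le\bar\Psi:=2+\sum_jr_j^\circ|\log(r_j^\circ/c)|$. Whenever $\Psi\le\bar\Psi$, we have $\|H_l\|\le D:=2\bar\Psi+\|\nu^\circ\|_{\rm TV}+\lambda$.

**The descent.** Let $T=4\bar\Psi/\lambda^2+1$ and $N=\lfloor T/\alpha\rfloor$, and take $\alpha_0\le1/(2D)<1$. Suppose that $F(\Theta_k)>J(\nu^\circ)+\lambda^2$ for all $k<N$. We show by induction that $\Psi_k\le\bar\Psi-k\alpha\lambda^2/4$ for all $k\le N$.

Assume this holds up to step $k<N$. Each direction has then moved by at most $2DT(2e^{3DT}/M)^2$, which is at most $\epsilon$ for large $M_0$. With the current signs and directions fixed, $F$ is a convex function of $(r_l)$ with gradient $(G_l)$. Its value at $(\tilde r_l)$ is at most
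$$
\tfrac12(2\epsilon\|\nu^\circ\|_{\rm TV})^2+\lambda\|\nu^\circ\|_{\rm TV}\le J(\nu^\circ)+\lambda^2/2.
$$
Convexity gives $\sum_l(r_l-\tilde r_l)G_l\ge\lambda^2/2$. Hence, for small $\alpha_0$,
$$
\Psi_{k+1}-\Psi_k=-\alpha\sum_l(r_l-\tilde r_l)G_l+O(\alpha^2D^3)\le-\alpha\lambda^2/4.
$$
This completes the induction. It gives $\Psi_N<0$, which is impossible. ∎
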